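# A Short Proof of Asymptotic Normality for Sequential Change Point Detection in High-dimensional Vector Auto-regressive Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Tian and Safikhani monitor a sparse vector auto-regression by comparing its prediction errors on a moving window with those on a training sample. Their main theorem states that the resulting statistic is asymptotically standard normal when no change occurs. We give a short, complete proof whose only non-elementary input is the Hanson–Wright inequality. Two independent random roundings of a vector replace the covering and convex hull arguments behind the restricted eigenvalue bounds. One triangle inequality replaces the fourth-order analysis of the time series. The same argument proves their theorem on the power of the test, with one of its two conditions on the jump size removed.

*Key words and phrases:* break point; empirical method of Maurey; Hanson–Wright inequality; Lasso; temporal dependence.

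## 1. INTRODUCTION

A procedure that monitors a data stream needs a threshold above which it raises an alarm. Choosing this threshold has been a central question in sequential change point detection since Page (1954). It is harder for high-dimensional streams, where calibration by simulation is expensive. Chen et al. (2022) and Gösmann et al. (2022) treat changes in a high-dimensional mean. Tian and Safikhani (2024), henceforth TS, treat changes in the transition matrices of a vector auto-regressive (VAR) model. They fit the model by the Lasso and track a standardized sum of squared prediction errors. Their Theorem 1 gives this statistic a normal limit, so that the threshold can be taken to be a normal quantile.

The proof in TS, which is the only one we know, has two layers. The first consists of four lemmas taken or adapted from Basu and Michailidis (2015), who work with Gaussian processes. These rest on concentration in a fixed direction, a discretization of the sparse unit vectors, and a convex hull argument of Loh and Wainwright (2012). Entrywise control of the Gram matrix, as in Kock and Callot (2015), is easier, but it needs a sample size quadratic in the row sparsity and does not cover the range of the theorem. The second layer bounds fourteen terms arising from three expansions. The hardest involve fourth-order products of observations and errors, and call for sub-Weibull maximal inequalities.

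We shorten both layers and prove everything we use from the first.

1. A quadratic form at any vector is exactly the mean of the bilinear form at two independent random roundings of that vector. The roundings take finitely many values. One union bound therefore gives the upper and lower restricted eigenvalue bounds together, with no approximation error to control.
2. The training sample and the window are handled by the same estimate.
3. Since $\|\cdot\|_4\le\|\cdot\|_2$, the usual prediction bound for the Lasso already controls the fourth moment of the residuals. No mixed fourth-order term has to be estimated.

Several ingredients are borrowed. Combining spectral bounds with the Hanson–Wright inequality follows Basu and Michailidis (2015). Truncation arguments for sub-Gaussian linear processes appear in Sun et al. (2018) and Zheng and Raskutti (2019). The basic inequality and cone argument for the Lasso are standard (Bickel et al., 2009). Random rounding is Maurey's empirical method (Pisier, 1981), used for restricted eigenvalues by Rudelson and Zhou (2013), Oliveira (2013), and Lecué and Mendelson (2017). The closest precedent is Oliveira's transfer principle, his Lemma 5.1, which extends a lower bound from all sparse vectors to all vectors. Our rounding step is a bilinear variant of that idea.

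Sections 2 and 3 recall the model and the statistic. Section 4 states the theorems and compares their hypotheses with those of TS, and Section 5 concludes. Appendices A–C contain the definitions, two lemmas, and the proofs of the theorems.

*Notations:* For a vector, $\|v\|_r$ is the $\ell_r$ norm and $\|v\|_0$ is the number of nonzero entries. For a matrix, $M'$, $M^*$, $\|M\|$ and $\|M\|_F$ are the transpose, conjugate transpose, operator norm and Frobenius norm. Limits are taken as $n\to\infty$, and $a\succsim b$ means $b=O(a)$. The letter $C$ denotes positive constants depending only on $\sigma,K,\mathfrak m,\mathcal M$ of Section 4. For dimension $p$ and lag $h$ we put
$$q=hp^2,\qquad L=\log(2q).$$
For $q\ge2$, $L$ has the same order as the quantity $\log h+2\log p$ used in TS.

## 2. MODEL FORMULATION

The observations $X_i\in\mathbb R^p$ satisfy
$$X_i=\sum_{l=1}^hA_lX_{i-l}+\varepsilon_i\quad(i\le t^*),\qquad X_i=\sum_{l=1}^hA_l^{new}X_{i-l}+\varepsilon_i\quad(i>t^*).\tag{2.1}$$
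The training data are $X_{-h+1},\dots,X_n$, and $t^*\ge n$. The case of no change is $t^*=\infty$.

We identify a list $(U_1,\dots,U_h)$ of $p\times p$ matrices with the vector $u\in\mathbb R^q$ of its entries. The two lists in (2.1) become $\beta^*$ and $\beta_{new}$. For an interval $I$ of $N$ time points, let $Y_I$ and $e_I$ in $\mathbb R^{Np}$ stack the vectors $X_i$ and $\varepsilon_i$ for $i\in I$. Define the $Np\times q$ matrix $Z_I$ by
$$Z_Iu=\Big(\sum_{l=1}^hU_lX_{i-l}\Big)_{i\in I}.$$
Before the change, $Y_I=Z_I\beta^*+e_I$.

## 3. DETECTION ALGORITHM

The procedure of TS uses the training interval $H=\{1,\dots,n\}$ and a window $W=\{t+1,\dots,t+\omega\}$ with $t>n-\omega$. The two may overlap.

### 3.1 Step I: Estimation

Let $\hat\beta_n$ be a measurable minimizer of $n^{-1}\|Y_H-Z_H\beta\|_2^2+\lambda_n\|\beta\|_1$. As in the proof in TS, the penalty is a large constant multiple of $\sqrt{L/n}$:
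$$C_0\sqrt{L/n}\le\lambda_n=O\big(\sqrt{L/n}\big),\tag{3.1}$$
where $C_0$ is large enough in terms of $\sigma,K,\mathfrak m,\mathcal M$. With residuals $\hat e_I=Y_I-Z_I\hat\beta_n$, set
$$\hat\sigma_n^2=\frac{\|\hat e_H\|_2^2}{np},\qquad \hat V_n=\left|\frac{\|\hat e_H\|_4^4}{np}-\hat\sigma_n^4\right|.$$

### 3.2 Step II: Test Statistic

The statistic is
$$\hat T_t^{(n,\omega)}=\hat V_n^{-1/2}\sqrt{p\omega}\left(\frac{\|\hat e_W\|_2^2}{p\omega}-\hat\sigma_n^2\right).$$
We read $\hat V_n^{-1/2}$ as $0$ if $\hat V_n=0$, an event whose probability will tend to zero. An alarm is raised when $|\hat T_t^{(n,\omega)}|$ exceeds the standard normal quantile $z_{1-\alpha/2}$.

## 4. THEORETICAL PROPERTIES

The quantities $p,s,\omega,t,t^*$ and the transition matrices are deterministic and may depend on $n$, with $\omega\to\infty$. The positive constants $\sigma,V,K,\mathfrak m,\mathcal M$ below do not depend on $n$.

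**Assumption 1.** $\|\beta^*\|_0\le s$ for an integer $s\ge1$.

**Assumption 2.** The variables $\varepsilon_{i,j}$ are independent and centered, with variance $\sigma^2$, with $\operatorname{Var}(\varepsilon_{i,j}^2)=V$, and with sub-Gaussian norm at most $K$.

**Assumption 3.** The matrix $\mathcal A(z)=I_p-\sum_lA_lz^l$ is invertible for $|z|\le1$. Up to time $t^*$, the data follow the covariance-stationary solution of the recursion.

**Assumption 4.** The spectral density $f_X(\theta)=(2\pi)^{-1}\sum_r\operatorname{Cov}(X_0,X_r)e^{-\mathrm ir\theta}$ of that stationary solution has all its eigenvalues in $[\mathfrak m,\mathcal M]$.

These are the assumptions of TS in the form in which their proof uses them. Remarks 1 and 2 discuss two points that their statement leaves implicit.

**Theorem 1.** *Suppose that there is no change point and that Assumptions 1–4 and (3.1) hold. Let $h$ be fixed, and let*
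$$\omega=o(n),\qquad \omega\succsim sL,\qquad sL=o(\sqrt{np}).\tag{4.1}$$
*Then $\hat T_t^{(n,\omega)}\xrightarrow{D}\mathcal N(0,1)$. The same holds when $h$ grows with $n$, provided that $\omega\succsim hsL$.*

This is Theorem 1 of TS. Their two further growth conditions, with exponents $a$ and $b$, come from the fourth-order expansion and play no role here.

**Remark 1.** The printed Assumption 2 of TS asks only for independent sub-Gaussian vectors with covariance $\sigma^2I_p$. Their proof treats the coordinates as independent and identically distributed, and it divides by $V$. Without a condition on the dependence between coordinates, the theorem is false.

To see this, take $h=1$, $p=2n$, $\omega=\lceil\sqrt n\rceil$ and $\beta^*=0$. Let each $\varepsilon_i$ consist of independent pairs, each uniform on $\{(\pm\sqrt2,0),(0,\pm\sqrt2)\}$. Every entry of $Z_H'e_H$ is a sum of $n$ martingale differences bounded by $2$. By Azuma's inequality, $\|Z_H'e_H\|_\infty\le4\sqrt{nL}$ with probability at least $1-1/q$. On that event $\hat\beta_n=0$, once $C_0>8$. Since $\|\varepsilon_i\|_2^2=p$ and $\|\varepsilon_i\|_4^4=2p$, we then have $\hat V_n=1$ and $\hat T_t^{(n,\omega)}=0$.

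**Remark 2.** The constants in the proof of TS depend on $h$. They apply their Lemma 2 to the window, which requires $\omega\succsim\nu_{UB}^2\,s\log q$ with $\nu_{UB}=54\,\mu_{\min}(\mathcal A)/\mu_{\min}(\tilde{\mathcal A})$. Here $\tilde{\mathcal A}(z)=I_{hp}-z\tilde A$, the matrix $\tilde A$ is the companion matrix, and $\mu_{\min}$ is the least squared singular value over $|z|=1$. Since $\tilde{\mathcal A}(z)$ maps $(v,zv,\dots,z^{h-1}v)$ to $(\mathcal A(z)v,0,\dots,0)$, we have $\nu_{UB}\ge54h$. For growing $h$, their argument therefore needs at least $\omega\succsim h^2sL$, which is more than Theorem 1 asks. Neither proof covers unbounded $h$ under (4.1) alone.

The same method describes the statistic after a change. Write $\delta=\beta^*-\beta_{new}$.

**Theorem 2.** *Suppose that a change occurs at $t^*$ and that the other hypotheses of Theorem 1 hold. Suppose that $\beta_{new}$ satisfies the same sparsity, stability and spectral conditions as $\beta^*$. If $hsL=o(\omega)$ and $\sqrt{sL/\omega}=o(\|\delta\|_2)$, then for $t\ge t^*$,*
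$$\hat T_t^{(n,\omega)}=\zeta_n+\hat V_n^{-1/2}\sqrt{\frac\omega p}\,\|\delta\|_2^2\,\big(\gamma_n+o_p(1)\big).\tag{4.2}$$
*Here $\zeta_n\xrightarrow{D}\mathcal N(0,1)$, $\hat V_n\xrightarrow{p}V$, and $\gamma_n$ is deterministic and lies between positive constants $c_l$ and $c_u$.*

Take $t=t^*+h$ and bound $\gamma_n$ by $c_l$ and $c_u$. This gives the two-sided inequality in Theorem 2 of TS, with remainders $o_p(\sqrt{\omega/p}\,\|\delta\|_2^2)$ as there and with no exceptional event. Their additional condition $\omega^\eta p^\eta\sqrt{s^3L/n}=o(\|\delta\|_2)$ is not needed. Their bound on the power follows at once.

**Corollary 2.1.** *In Theorem 2, suppose also that $\frac{c_l}{2\sqrt V}\sqrt{\omega/p}\,\|\delta\|_2^2>z_{1-\alpha/2}+k$ for a fixed $k>0$. Then*
$$P\big(|\hat T_t^{(n,\omega)}|>z_{1-\alpha/2}\big)\ge P(\zeta_n>-k)-o(1)\ge1-e^{-k^2/2}-o(1).$$

## 5. CONCLUDING REMARKS

The proof explains the condition $sL=o(\sqrt{np})$. The Lasso moves the vector of training errors by a squared Euclidean distance of order $sL$. This must be small compared with the fluctuation of the sum of squared errors, and also compared with the squared $\ell_4$ norm of the errors. Both have order $\sqrt{np}$, so one condition serves the numerator and the denominator of the statistic.

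As in TS, the results concern one window at a time and a penalty satisfying (3.1). They do not bound the average run length or justify a cross-validated penalty.

## References

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43, 1535–1567.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 1705–1732.

Chen, Y., Wang, T. and Samworth, R. J. (2022). High-dimensional, multiscale online changepoint detection. *J. R. Stat. Soc. Ser. B* 84, 234–266.

Gösmann, J., Stoehr, C., Heiny, J. and Dette, H. (2022). Sequential change point detection in high dimensional time series. *Electron. J. Stat.* 16, 3608–3671.

Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. *J. Econometrics* 186, 325–344.

Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19, 881–904.

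Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40, 1637–1664.

Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5, École Polytechnique.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory* 59, 3434–3447.

Sun, Y., Li, Y., Kuceyeski, A. and Basu, S. (2018). Large spectral density matrix estimation by thresholding. arXiv:1812.00532.

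Tian, Y. and Safikhani, A. (2024). Sequential change point detection in high-dimensional vector auto-regressive models. arXiv:2412.09794; *Statistica Sinica*, doi:10.5705/ss.202024.0182.

Zheng, L. and Raskutti, G. (2019). Testing for high-dimensional network parameters in auto-regressive models. *Electron. J. Stat.* 13, 4977–5043.

## A. DEFINITIONS

**Definition 1.** The sub-Gaussian norm of a random variable $\xi$ is $\sup_{r\ge1}r^{-1/2}(E|\xi|^r)^{1/r}$.

We quote the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). Let $\xi\in\mathbb R^m$ have independent centered entries with sub-Gaussian norm at most $K$. There is an absolute constant $c>0$ such that, for every $m\times m$ matrix $M$ and every $\tau\ge0$,
$$P\big(|\xi'M\xi-E\xi'M\xi|>\tau\big)\le2\exp\Big[-c\min\Big(\frac{\tau^2}{K^4\|M\|_F^2},\frac{\tau}{K^2\|M\|}\Big)\Big].$$

Let $\varepsilon$ list all the variables $\varepsilon_{i,j}$. Let $R$ and $Q$ be deterministic matrices with the same finite number of square-summable rows. For every $y>0$, with probability at least $1-2e^{-y}$,
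$$\big|\langle R\varepsilon,Q\varepsilon\rangle-E\langle R\varepsilon,Q\varepsilon\rangle\big|\le C\|Q\|\big(\|R\|_F\sqrt y+\|R\|\,y\big).\tag{A.1}$$
For finitely many columns, this is the case $M=R'Q$. In general, keep the first $m$ columns and let $m\to\infty$. Truncation increases none of the norms, and the inner products converge in mean.

**Definition 2.** A process $X$ is *well-conditioned* if each $X_i$ is a linear function of $(\varepsilon_r)_{r\le i}$ with square-summable coefficients, and
$$c_l\sum_r\|a_r\|_2^2\le\operatorname{Var}\Big(\sum_ra_r'X_r\Big)\le c_u\sum_r\|a_r\|_2^2\tag{A.2}$$
for all finitely supported sequences $(a_r)$ in $\mathbb R^p$. The positive constants $c_l,c_u$ may depend only on $\sigma,\mathfrak m,\mathcal M$.

The stationary solution is well-conditioned. Stability gives the moving average expansion. The variance in (A.2) equals $\int_{-\pi}^{\pi}a(\theta)^*f_X(\theta)a(\theta)\,d\theta$ with $a(\theta)=\sum_ra_re^{\mathrm ir\theta}$. By Parseval's identity we may take $c_l=2\pi\mathfrak m$ and $c_u=2\pi\mathcal M$.

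## B. LEMMAS AND PROOFS

**Lemma 1.** *Let Assumption 2 hold and let $X$ be well-conditioned. Let $I$ be a deterministic interval of length $N\succsim hsL$, and put $\Gamma_I=E[Z_I'Z_I]/N$.*

*(a) The eigenvalues of $\Gamma_I$ lie in $[c_l,c_u]$.*

*(b) $\|Z_I'e_I\|_\infty=O_p(\sqrt{NL})$. If $N\ge hL$, then $P(\|Z_I'e_I\|_\infty>C\sqrt{NL})\le1/q$.*

*(c) There is a random variable $\rho=O_p(\sqrt{hsL/N})$ such that*
$$\big|N^{-1}\|Z_Iu\|_2^2-u'\Gamma_Iu\big|\le\rho\,\big(\|u\|_2^2+\|u\|_1^2/s\big)\quad\text{for all }u\in\mathbb R^q.$$

*Proof.* Apply (A.2) to each entry of $Z_Iu$ and sum over the entries. This proves (a).

For fixed $u$, write $Z_Iu=R_u\varepsilon$ with $R_u$ deterministic. By (a), $\sigma^2\|R_u\|_F^2=E\|Z_Iu\|_2^2\le c_uN\|u\|_2^2$. For a unit vector $a=(a_i)_{i\in I}$ we have $a'Z_Iu=\sum_l\sum_i(U_l'a_i)'X_{i-l}$. Applying (A.2) to each inner sum shows that the standard deviation $\sigma\|R_u'a\|_2$ of this variable is at most $\sqrt{c_u}\sum_l\|U_l\|$. Hence $\|R_u\|\le C\sqrt h\,\|u\|_2$. By (A.1), with probability at least $1-2e^{-y}$,
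$$\big|\langle Z_Iu,Q\varepsilon\rangle-E\langle Z_Iu,Q\varepsilon\rangle\big|\le C\|u\|_2\|Q\|\sqrt{Ny}\,\big(1+\sqrt{hy/N}\big).\tag{B.1}$$

For (b), take $Q\varepsilon=e_I$, so that $\|Q\|=1$. The expectation in (B.1) vanishes because $\varepsilon_i$ is independent of the earlier observations. Let $u$ run over the standard basis $b_1,\dots,b_q$, and take $y=xL$ with $x\ge2$. The total failure probability is at most $(2q)^{1-x}$. Large $x$ gives the first claim, and $x=2$ gives the second.

For (c), put $\Delta=Z_I'Z_I/N-\Gamma_I$. Let $\mathcal G$ be the set of averages of $s$ vectors from $\{\pm b_1,\dots,\pm b_q\}$, with repetitions allowed. Then $|\mathcal G|\le(2q)^s=e^{sL}$. Let $\rho$ be the least number such that
$$|v'\Delta w|\le\rho\,\|v\|_2\|w\|_2\quad\text{for all }v,w\in\mathcal G.$$
Apply (B.1) to each pair, with $u=v$, $Q=R_w$ and $y=xsL$. The total failure probability is at most $2e^{(2-x)sL}\le2^{3-x}$. Thus $\rho=O_p(\sqrt{hsL/N})$.

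Now fix the data. By homogeneity, assume $\|u\|_1=1$. Draw $s$ independent vectors, each equal to $\operatorname{sign}(u_k)b_k$ with probability $|u_k|$, and let $v\in\mathcal G$ be their average. Writing $\mathbb E$ for the mean over these draws, we have $\mathbb Ev=u$ and
$$\mathbb E\|v\|_2^2=\|u\|_2^2+(1-\|u\|_2^2)/s.$$
If $w$ is an independent copy of $v$, then
$$|u'\Delta u|=|\mathbb E\,v'\Delta w|\le\rho\,(\mathbb E\|v\|_2)^2\le\rho\,(\|u\|_2^2+1/s).\qquad\square$$

**Lemma 2.** *Assume Assumption 1, (3.1) and $hsL=O(\omega)$ with $\omega=o(n)$. Suppose that the conclusions of Lemma 1 hold for $H$ and $W$. Put $d=\hat\beta_n-\beta^*$. Then, for $I\in\{H,W\}$ and $N=|I|$,*
$$\|Z_Id\|_2^2=O_p(sL\,N/n),\qquad e_I'Z_Id=O_p\big(sL\sqrt{N/n}\big).$$

*Proof.* Put $g=\|Z_H'e_H\|_\infty$, and let $J$ be the support of $\beta^*$. We have $\|\beta^*\|_1-\|\beta^*+d\|_1\le2\|d_J\|_1-\|d\|_1$ and $\|d_J\|_1\le\sqrt s\,\|d\|_2$. Comparing the Lasso objective at $\hat\beta_n$ and at $\beta^*$ therefore gives
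$$\|Z_Hd\|_2^2\le(2g-n\lambda_n)\|d\|_1+2n\lambda_n\sqrt s\,\|d\|_2.\tag{B.2}$$

Let $\kappa=\|d\|_1^2/\|d\|_2^2$, with $\kappa=0$ if $d=0$. If $4g\le n\lambda_n$, then (B.2) forces $\kappa\le16s$. By (3.1) and Lemma 1(b), this event has probability at least $1-1/q$ for large $n$. Since always $\kappa\le q$, we get $E\kappa\le16s+1$. Hence, whether or not $q$ is bounded,
$$\|d\|_1=O_p(\sqrt s)\,\|d\|_2.\tag{B.3}$$

By (B.3), Lemma 1(a,c) and $hsL=o(n)$, the left side of (B.2) is at least $(c_l-o_p(1))\,n\|d\|_2^2$. By (B.3), Lemma 1(b) and (3.1), the right side is at most $O_p(\sqrt{nsL})\,\|d\|_2$. It follows that
$$\|d\|_2=O_p\big(\sqrt{sL/n}\big),\qquad\|d\|_1=O_p\big(s\sqrt{L/n}\big).$$
Lemma 1 on $I$, together with (B.3), now gives
$$\|Z_Id\|_2^2=O_p(N)\,\|d\|_2^2,\qquad|e_I'Z_Id|\le\|Z_I'e_I\|_\infty\|d\|_1=O_p(\sqrt{NL})\,\|d\|_1.$$
These are the stated bounds. Lemma 1(c) holds for all $u$ at once, so no independence between $d$ and the window is needed. $\square$

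## C. PROOF OF THEOREMS

### Proof of Theorem 1

The process is well-conditioned and $hsL=O(\omega)$, so both lemmas apply. For $I\in\{H,W\}$ and $N=|I|$, put
$$S_I=\frac{\|e_I-Z_Id\|_2^2-Np\sigma^2}{\sqrt{Np}}.$$
Expand the square and use Lemma 2 with $N\le n$. By (4.1) and Lyapunov's central limit theorem,
$$S_I=\frac1{\sqrt{Np}}\sum_{i\in I}\sum_{j=1}^p(\varepsilon_{i,j}^2-\sigma^2)+O_p\Big(\frac{sL}{\sqrt{np}}\Big)\xrightarrow{D}\mathcal N(0,V).$$
Since $\hat e_H=e_H-Z_Hd$, this gives $\hat\sigma_n^2=\sigma^2+S_H/\sqrt{np}\xrightarrow{p}\sigma^2$.

Next, by the triangle inequality, Lemma 2 and (4.1),
$$\big|\,\|\hat e_H\|_4-\|e_H\|_4\big|\le\|Z_Hd\|_4\le\|Z_Hd\|_2=O_p(\sqrt{sL})=o_p\big((np)^{1/4}\big).$$
Chebyshev's inequality gives $\|e_H\|_4^4/(np)\xrightarrow{p}V+\sigma^4$. The same limit therefore holds for $\hat e_H$, and so $\hat V_n\xrightarrow{p}V$. As $\omega=o(n)$, Slutsky's theorem yields
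$$\zeta_n:=\hat V_n^{-1/2}\big(S_W-\sqrt{\omega/n}\;S_H\big)\xrightarrow{D}\mathcal N(0,1).\tag{C.1}$$
With no change point, $\hat e_W=e_W-Z_Wd$, and hence $\hat T_t^{(n,\omega)}=\zeta_n$. $\square$

### Proof of Theorem 2

We first check that the process (2.1) is well-conditioned, although it is not stationary. Let $F$ be the operator $(x_i)\mapsto(x_i-\sum_lA_lx_{i-l})$ on $\ell_2(\mathbb Z;\mathbb R^p)$, and let $G$ be the same operator for the new matrices. We have $2\pi f_X(\theta)=\sigma^2\big(\mathcal A(e^{\mathrm i\theta})^*\mathcal A(e^{\mathrm i\theta})\big)^{-1}$, and likewise for the new matrices. By Parseval's identity and the spectral bounds, $F$, $G$ and their inverses have norm at most $C$. By stability, the inverses are lower triangular.

Split time into $i\le t^*$ and $i>t^*$, marked by $-$ and $+$, and put
$$B=\begin{pmatrix}F_{--}&0\\G_{+-}&G_{++}\end{pmatrix},\qquad\text{so that}\qquad B^{-1}=\begin{pmatrix}F_{--}^{-1}&0\\-G_{++}^{-1}G_{+-}F_{--}^{-1}&G_{++}^{-1}\end{pmatrix}.$$
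By triangularity, $F_{--}^{-1}$ and $G_{++}^{-1}$ are blocks of $F^{-1}$ and $G^{-1}$. Thus $B^{-1}$ is lower triangular and $\|B\|,\|B^{-1}\|\le C$. The process $B^{-1}\varepsilon$ agrees with the stationary solution up to $t^*$ and obeys the new recursion afterwards, so it equals $X$. The variance in (A.2) is then $\sigma^2\|(B^{-1})'a\|_2^2$, which proves (A.2).

Lemma 1 therefore applies to $H$ and $W$. (If the post-change data are instead taken to be a stationary stretch of the new process, as in the proof in TS, take $t\ge t^*+h$ and apply Lemma 1 to each stationary process separately.) Consequently Lemma 2, the limit $\hat V_n\xrightarrow{p}V$ and (C.1) hold as before.

Now $\hat e_W=e_W-Z_Wd-Z_W\delta$, so
$$\hat T_t^{(n,\omega)}-\zeta_n=\frac{\hat V_n^{-1/2}}{\sqrt{p\omega}}\Big(\|Z_W\delta\|_2^2-2\langle e_W-Z_Wd,\;Z_W\delta\rangle\Big).$$
Put $\gamma_n=\delta'\Gamma_W\delta/\|\delta\|_2^2\in[c_l,c_u]$. Since $\|\delta\|_1\le\sqrt{2s}\,\|\delta\|_2$ and $hsL=o(\omega)$, Lemma 1(c) gives
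$$\|Z_W\delta\|_2^2=\omega\|\delta\|_2^2\,(\gamma_n+o_p(1)).$$
By Lemma 1(b), Lemma 2 and the condition on the jump size, the inner product is at most
$$\|Z_W'e_W\|_\infty\|\delta\|_1+\|Z_Wd\|_2\|Z_W\delta\|_2=O_p\big(\sqrt{\omega sL}\big)\,\|\delta\|_2=o_p\big(\omega\|\delta\|_2^2\big)$$
in absolute value. This proves (4.2). $\square$
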